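# A square-root barrier and a critical prior in variational Bayesian variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse linear regression can be fitted by variational inference with a normal mixture spike-and-slab prior. Lin (2022) gave a coordinate ascent algorithm for this model and showed that its estimator is consistent. We study how far this result can be improved, for Gaussian errors, well-conditioned designs and $s$-sparse coefficients in the unit ball.

For $s\ge2$ and $s\ln^2p\ll p\le n/2$, we construct a problem on which every iterate has squared error at least of order $\sqrt{sp}/n$, for all spike and slab variances $v_0,v_1$ and all prior inclusion probabilities $\rho\le1/2$. This order is attained up to a factor $\sqrt{\ln n}$. To stay below this barrier, the hyperparameters must be close to the critical surface $\rho/(1-\rho)=2e^{-3/2}\sqrt{v_1/v_0}$. A suitable choice near this surface gives error $O(s\ln p\,\ln^2(2s)/n)$ under a sparse eigenvalue condition, even when $p\gg n$. The price is computing time. For $s\ln^3n\ll R\ll\min(\sqrt{sp},\sqrt n)$, the worst-case number of iterations needed to bring the error below $R/n$ and keep it there is $\sqrt{sn}/R$, up to a factor $\ln^3n$.

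**Keywords:** Bayesian variable selection, variational inference, spike-and-slab prior, lower bound, iteration complexity

## 1 Introduction

Selecting variables can greatly reduce estimation error. With $p$ covariates, least squares has squared error of order $p/n$. If only $s$ coefficients are non-zero and the design is well conditioned, the minimax order is $s\ln(ep/s)/n$ [12]. A common Bayesian way to use sparsity is to give each coefficient a mixture of a narrow and a wide normal prior [2]. The posterior is then explored by Gibbs sampling, by EM [14], or by variational Bayes (VB).

Ray and Szabó [13] prove optimal rates for the global maximizer of a spike-and-slab variational objective. Huang, Zhang and Zhang [3] obtain near-minimax rates for a computed solution, on the event that its objective value is close to the maximum. Results on the iterates themselves mostly concern consistency [4, 8, 17] or local stability [9]. On the negative side, Zhang, Wainwright and Jordan [19] find bad local optima of separable penalized estimators on ill-conditioned designs. Qiu [11] shows that the naive mean-field approximation is inaccurate when $p$ is proportional to $n$.

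We consider Algorithm 1 of Lin [7]. That paper proves consistency of the estimator and, for $p=O(n^{1/12})$, of the selected model. It gives no rate for the estimator, and it leaves open how to choose $v_0$ and $v_1$ with a guarantee. Under the assumptions of Section 3, we obtain the following results.

(i) With $\rho\le1/2$, no tuning and no stopping rule gives worst-case error of smaller order than $\sqrt{sp}/n$, even if both depend on the data. This is sharp up to $\sqrt{\ln n}$.

(ii) The worst-case error can stay below this barrier only if the prior is nearly critical and $\rho$ is close to one. The selection rule of [7] then keeps every variable.

(iii) A suitable nearly critical prior attains the rate $s\ln p/n$ up to a factor $\ln^2(2s)$, with no assumption on the optimization error.

(iv) For targets $R/n$ with $s\ln^3n\ll R\ll\min(\sqrt{sp},\sqrt n)$, we determine the number of iterations up to logarithmic factors.

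Besides [7], the closest works are Wang [15] and Wang, Liang and Ji [16], which also use a normal mixture prior. The EM algorithm of [16] is selection consistent for $p=O(n^\alpha)$, $\alpha<1$. Our work differs from these in three ways.

(i) We study rates and iteration counts, and our lower bound covers all hyperparameters at once.

(ii) Theorem 3 needs neither a minimum signal strength nor a design of full column rank.

(iii) We follow the algorithm over an unbounded number of iterations, during which it behaves like a greedy least squares method.

Several ideas are borrowed. Slow passage near a tangent bifurcation is the mechanism of Pomeau and Manneville [10]. Lemmas 2 and 3 are discrete versions of Bargmann's bound [1] and of the classical Riccati argument for non-oscillation. Lemma 4 is the Rademacher–Menshov argument [5]. The plan of showing that a greedy method admits few false variables follows Zhang [18].

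## 2 Linear Regression Model Setup

The working model is
$$y\mid\beta,\sigma^2\sim \mathrm N_n(X\beta,\sigma^2I),\qquad \beta_j\mid\gamma_j\sim \mathrm N(0,v_{\gamma_j}),\qquad \gamma_j\sim \mathrm{Bernoulli}(\rho),\qquad \sigma^2\sim\mathrm{IG}(A,B),$$
where $v_1>v_0>0$ and $\rho\in(0,1)$. Put $\lambda=\ln\{\rho/(1-\rho)\}$. Coordinate ascent on the evidence lower bound (ELBO) over densities $q(\beta)q(\sigma^2)\prod_jq(\gamma_j)$ gives the following algorithm.

**Algorithm 1** ([7]). Start from $w^{(0)}=\frac12\mathbf 1_p$ and $\tau^{(0)}=1$. For $t=1,2,\dots$, compute
$$
\begin{aligned}
D^{(t)}&=\operatorname{diag}\big\{(1-w_j^{(t-1)})/v_0+w_j^{(t-1)}/v_1\big\},\\
\Sigma^{(t)}&=\big(\tau^{(t-1)}X^TX+D^{(t)}\big)^{-1},\qquad \mu^{(t)}=\tau^{(t-1)}\Sigma^{(t)}X^Ty,\\
1/\tau^{(t)}&=\big\{2B+\|y-X\mu^{(t)}\|^2+\operatorname{tr}(X^TX\Sigma^{(t)})\big\}/(2A+n),\\
\eta_j^{(t)}&=\lambda+\tfrac12\ln\tfrac{v_0}{v_1}+\tfrac12\big\{(\mu_j^{(t)})^2+\Sigma_{jj}^{(t)}\big\}\big(\tfrac1{v_0}-\tfrac1{v_1}\big),\qquad w_j^{(t)}=\operatorname{expit}(\eta_j^{(t)}).
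\end{aligned}
$$

The estimator is $\mu^{(t)}$ and the selected model is $\{j:w_j^{(t)}>1/2\}$. For the true coefficient vector $\beta_0$, define the scaled loss
$$L_t=n\|\mu^{(t)}-\beta_0\|^2 .$$

Two functions of the hyperparameters govern the iteration:
$$a=\frac{n}{1/v_0-1/v_1},\qquad \delta=\frac12\ln\frac{v_1}{v_0}-\lambda-\frac32+\ln2 .$$
Any $a>0$, $v_1>0$ and $\delta\in\mathbb R$ determine a unique prior. We call the prior *critical* if $\delta=0$, that is, if
$$\frac{\rho}{1-\rho}=2e^{-3/2}\sqrt{\frac{v_1}{v_0}} .$$

We write $\delta_+=\max(\delta,0)$ and $f(x)=e^x-1$, and set
$$\tilde X=X/\sqrt n,\qquad G=\tilde X^T\tilde X,\qquad r^{(t)}=y-X\mu^{(t)},\qquad g^{(t)}=\tilde X^Tr^{(t)}.$$
The state of variable $j$ is $x_j^{(t)}=\eta_j^{(t)}-\ln2$, with $x_j^{(0)}=-\ln2$. Matrix norms are operator norms.

## 3 Theoretical Results

We first describe a single iteration. Fix positive constants $\Lambda,\tau_-,\tau_+$ and put $C_0=1+\Lambda\tau_+$. Call iteration $t$ *regular* if
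$$nv_1\ge1,\qquad a\le1,\qquad \max_jG_{jj}\le\Lambda,\qquad \tau_-\le\tau^{(t-1)}\le\tau_+ .$$
The following two propositions are proved in Appendix 1.1.

**Proposition 1.** There are $c_1,C_1>0$, depending only on $\Lambda$ and $\tau_\pm$, such that if iteration $t$ is regular and $x_j^{(t-1)}\le4$, then
$$c_1a(g_j^{(t)})^2-C_1a\ \le\ x_j^{(t)}-f(x_j^{(t-1)})+\delta\ \le\ C_1a(g_j^{(t)})^2 .$$

**Proposition 2.** If iteration $t$ is regular, $8C_0a(3+\delta_+)\le1$ and $x_j^{(t-1)}\ge3+\delta_+$, then
$$x_j^{(t)}\ge\min\{2x_j^{(t-1)},\,1/(8C_0a)\}.$$

**Remark.** When $a$ is small, each variable follows the map $x\mapsto f(x)-\delta$ and is pushed upwards by its squared residual correlation. At $\delta=0$ this map is tangent to the diagonal at $x=0$, which corresponds to $w=2/3$. Near the tangency a very small push can move a variable into the slab, but only after many iterations. By Proposition 2 the variable then stays there, whether or not it is relevant.

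We use the following assumptions.

**Assumption 1.** $y=X\beta_0+\varepsilon$, where $\varepsilon\sim \mathrm N_n(0,\sigma_0^2I)$ given $X$, and $p\ge2$.

**Assumption 2.** $\|\beta_0\|\le1$, and the support $S$ of $\beta_0$ has at most $s$ elements, where $s\ge1$.

**Assumption 3** (of order $K$). For every set $J$ with $1\le|J|\le K$, the eigenvalues of $G_{JJ}$ lie in $[1/\Lambda,\Lambda]$.

Probabilities are conditional on $X$. All constants depend only on $\sigma_0,A,B,\Lambda$, and $n$ is always assumed to exceed such a constant. The letters $c$ and $C$ denote small and large positive constants whose values may change.

**Theorem 1** (Lower bound). There are $c_0,c,C>0$ with the following property. Let $s\ge2$, $2\le p\le n/2$ and
$$s\ln p\le R\le c_0\min(p,\sqrt{sn}).$$
Then there is a pair $(X,\beta_0)$ satisfying Assumption 2, and Assumption 3 of order $p$ with $\Lambda=6$, for which the following holds under Assumption 1. With probability at least $1-5/p$, simultaneously for all $v_0,v_1,\rho$ and all $T\ge1$:

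(i) If $\rho\le1/2$ and $L_T\le R$, then
$$R\ge c\sqrt{sp}\qquad\text{and}\qquad\delta\ge c\sqrt{p/R}. \tag{1}$$

(ii) If $L_t\le R$ for all $t\ge T$, then either (1) holds, or
$$|\delta|\le\frac{CR^2}{sn},\qquad 1-\rho\le C\Big(\frac Rn\Big)^{3/4},\qquad T\ge\frac{c\sqrt{sn}}{R},\qquad w_j^{(t)}>\frac12\ \text{ for all }j\text{ and }t\ge1. \tag{2}$$

**Corollary 1.** In each case below there is such a pair $(X,\beta_0)$ for which the stated bound holds with probability at least $1-5/p$.

(i) If $s\ge2$, $2\le p\le n/2$ and $s\ln^2p\le cp$, then $L_t\ge c\sqrt{sp}$ for all $t$ and all priors with $\rho\le1/2$.

(ii) If $s=2$, $2\le p\le\sqrt n$, $\bar\delta\ge1$ and $\bar\delta^2\ln p\le cp$, then $L_t\ge cp/\bar\delta^2$ for all $t$ and all priors with $\rho\le1/2$ and $\delta\le\bar\delta$.

**Remark.** If $v_1/v_0$ and $1/\rho$ are at most polynomial in $n$, then $\delta\le O(\ln n)$. In the setting of part (ii), such priors improve on least squares by at most a factor of order $\ln^2n$. The design can also be generated with independent and identically distributed rows, at an extra failure probability of $2pe^{-n/(8p)}$ (Appendix 2). The lower bound therefore applies in the random design regime $p=O(n^{1/12})$ of [7].

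The next two theorems show that both alternatives in Theorem 1 occur.

**Theorem 2** (Attaining the square-root rate). There are $M,c,C>0$ with the following property. Suppose that Assumptions 1 and 2 hold, Assumption 3 holds with order $p\le n/2$, and $s\ln n\le cp$. Choose
$$\rho=\tfrac12,\qquad a=(s\ln n/p)^{1/4},\qquad\delta=M(\ln n)/a .$$
Then $\limsup_{t\to\infty}L_t\le C\sqrt{sp\ln n}$ with probability at least $1-4/p$.

**Theorem 3** (Near-minimax rate at a nearly critical prior). There are $M,C>0$ with the following property. For an integer $k\ge s$, put
$$K=\lceil Mk\ln^2(2k)\rceil,\qquad\ell=\lceil\log_2\ln(np)\rceil .$$
Suppose that Assumptions 1 and 2 hold, Assumption 3 holds with order $2K$, and $MK\ln p\le n$. Choose
$$v_1\ge1,\qquad a=\min\Big\{\frac{k}{n\ell^2},\frac1{\sqrt n\,\|G\|}\Big\},\qquad Ma\ln^2(2k)\ln p\le\delta\le\ell^{-2}.$$
Then, with probability at least $1-2/p-2e^{-n/16}$,
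$$L_t\le C\Big\{\frac{s\delta}{a}+k\ln^2(2k)\ln p\Big\}\qquad\text{for all }t\ge\frac{C\ln n}{\sqrt\delta}. \tag{3}$$

**Remark.** The interval for $\delta$ is non-empty because $MK\ln p\le n$. Taking $k=s$ and the smallest $\delta$ gives
$$\|\mu^{(t)}-\beta_0\|^2\le Cs\ln p\,\ln^2(2s)/n .$$
For bounded $s$ this is the minimax order. The theorem allows $\ln p$ to grow almost linearly in $n$, although the number of iterations then depends on $p$ through $\|G\|\le\Lambda p$.

**Theorem 4** (Number of iterations). Let $s\ge2$, $p\le n/2$ and
$$Cs\ln^3n\le R\le c\min(\sqrt{sp},\sqrt n).$$
Consider the problems satisfying Assumptions 1 and 2, and Assumption 3 of order $p$ with $\Lambda=6$.

(i) There is a prior, depending only on $n,p,s,R$ and the constants, such that on every such problem, with probability at least $1-5/p$, we have $L_t\le R$ for all $t\ge C\sqrt{sn}\,(\ln^3n)/R$.

(ii) On one such problem, with probability at least $1-5/p$, every prior and every $T$ with $\sup_{t\ge T}L_t\le R$ satisfy (2). In particular, $T\ge c\sqrt{sn}/R$.

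Theorem 1, Corollary 1 and Theorem 2 are proved in Appendix 2. Theorems 3 and 4 are proved in Appendix 3.

## 4 Conclusion

In the range of Corollary 1(i) and Theorem 2, the best worst-case rate of Algorithm 1 with $\rho\le1/2$ is, up to a logarithm, the geometric mean of the oracle rate $s/n$ and the least squares rate $p/n$. The same algorithm becomes nearly minimax when the prior is nearly critical. This takes polynomially many iterations, and on our example the rule $w_j>1/2$ then excludes nothing.

These results concern $\mu^{(t)}$ with the initialization of [7] and with hyperparameters held fixed during a run. They do not cover thresholded estimators, annealing in $v_0$, or the global maximizer of the ELBO. For $\rho>1/2$, we bound the time from which the error stays small, and we do not rule out a good iterate that later deteriorates. Our tunings use $\sigma_0$, $\Lambda$ and an upper bound on $s$. Removing this dependence, and closing the logarithmic gaps, are natural next questions.

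## Appendix 1

### Appendix 1.1

Write
$$\theta=\sqrt n\beta_0,\quad m^{(t)}=\sqrt n\mu^{(t)},\quad e^{(t)}=m^{(t)}-\theta,\quad \xi=\tilde X^T\varepsilon,\quad\Delta^{(t)}=D^{(t)}/n,\quad V^{(t)}=n\Sigma^{(t)} .$$
Thus $L_t=\|e^{(t)}\|^2$. Within iteration $t$ we drop the superscript, and put $\tau=\tau^{(t-1)}$ and
$$u_j=1/(1-w_j^{(t-1)})=1+2\exp(x_j^{(t-1)}).$$
Then $V=(\tau G+\Delta)^{-1}$, and Algorithm 1 gives
$$\Delta_j=\frac1{nv_1}+\frac1{au_j},\qquad \Delta_jm_j=\tau g_j,\qquad g=\xi-Ge, \tag{4}$$
$$x_j^{(t)}=-\frac32-\delta+\frac{V_{jj}+m_j^2}{2a}. \tag{5}$$

The vector $m$ minimizes $\tau\|y-\tilde Xm\|^2+m^T\Delta m$, so $\|r\|\le\|y\|$. Positive definiteness gives
$$\frac1{\tau G_{jj}+\Delta_j}\le V_{jj}\le\frac1{\Delta_j},\qquad \operatorname{tr}(GV)=\frac1\tau\sum_j(1-\Delta_jV_{jj})\le\sum_j\min\Big(\frac1\tau,\frac{G_{jj}}{\Delta_j}\Big). \tag{6}$$
In a regular iteration, (4)–(6) imply
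$$x_j^{(t)}\ge-\frac32-\delta+\frac{u_j}{2(1+C_0au_j)}+\frac{m_j^2}{2a}. \tag{7}$$

**Proof of Proposition 1.** Here $1\le u_j\le111$, so $1/(111a)\le\Delta_j\le2/a$. By (4), $m_j^2/(2a)$ lies between two positive constant multiples of $ag_j^2$. Also $u_j/2-3/2=f(x_j^{(t-1)})$. The upper bound follows from (5) and $V_{jj}\le au_j$. The lower bound follows from (7) and $u/(1+C_0au)\ge u-C_0au^2$. ∎

**Proof of Proposition 2.** Put $x=x_j^{(t-1)}$. By (7),
$$x_j^{(t)}\ge-\tfrac32-\delta_++\tfrac14\min\{1+2e^x,\,1/(C_0a)\}.$$
If the minimum is the first term, then $\delta_+\le x-3$ shows that the right side is at least $e^x/2-x+7/4$. This is at least $2x$ for $x\ge3$. If the minimum is the second term, the right side is at least $1/(8C_0a)$, because $3+\delta_+\le1/(8C_0a)$. ∎

### Appendix 1.2

We use two standard tail bounds. If $\max_jG_{jj}\le\Lambda$, then with probability at least $1-2/p$,
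$$\|\xi\|_\infty\le2\sigma_0\sqrt{\Lambda\ln p}. \tag{8}$$
Each of the events $\chi^2_k<k/2$ and $\chi^2_k>2k$ has probability at most $e^{-k/16}$.

The first lemma is a version of the bounds on $\tau^{(t)}$ in [7, 8].

**Lemma 1.** Suppose that Assumptions 1 and 2 hold, and Assumption 3 holds with order $p\le n/2$. There are constants $\tau_\pm$ such that, with probability at least $1-1/p$, we have $\|y\|\le C\sqrt n$ and $\tau_-\le\tau^{(t)}\le\tau_+$ for all $t$ and all priors.

**Proof.** Outside an event of probability $2e^{-n/32}\le1/p$, we have $\|\varepsilon\|^2\le2n\sigma_0^2$, and the least squares residual sum of squares is at least $n\sigma_0^2/4$. Hence $\|y\|\le C\sqrt n$ and $1/\tau^{(t)}\ge\sigma_0^2/8$ for $t\ge1$. By (6) and $p\le n/2$,
$$1/\tau^{(t)}\le C+1/(2\tau^{(t-1)}).$$
So $1/\tau^{(t)}$ is bounded above. ∎

The next lemma bounds the push that a variable needs in order to leave the spike.

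**Lemma 2.** Let $x_0=-\ln2$, $H\in\{2,3,\dots\}\cup\{\infty\}$ and $q_t\ge0$. Suppose that for $1\le t\le T$,
$$x_t\le f(x_{t-1})-H^{-2}+q_t\qquad\text{whenever }x_{t-1}\le0 .$$
If $\sum_{t=1}^T\min(t+2,H)\,q_t<1$, then $x_t<0$ for all $t\le T$.

**Proof.** Put $h_t=\min(t+2,H)$ and $\alpha_t=1-\sum_{i=1}^th_iq_i\in(0,1]$. We show by induction that $x_t\le-\alpha_t/h_t$. This holds at $t=0$. The function $f$ is increasing, and $f(-z)\le-z/(1+z)$ for $z\ge0$. Therefore
$$f(x_{t-1})-H^{-2}\le-\frac{\alpha_{t-1}}{h_{t-1}+1}-H^{-2}\le-\frac{\alpha_{t-1}}{h_t}.$$
The last inequality holds both when $h_t=h_{t-1}+1$ and when $h_t=h_{t-1}=H$. Adding $q_t$ completes the induction. ∎

Conversely, a variable that stays in the spike has received only a small average push.

**Lemma 3.** Let $h\ge1$ be an integer, $b\ge0$ and $q_i\ge0$. Suppose that $-2\le x_{i-1}\le4$ and $x_i\ge f(x_{i-1})-b+q_i$ for $t<i\le t+3h$. Then
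$$\frac1h\sum_{t+h<i\le t+2h}q_i\le\frac{16}{h^2}+3b .$$

**Proof.** Let $\phi$ be piecewise linear, equal to $0$ at $t$ and $t+3h$, and equal to $1$ on $[t+h,t+2h]$. Put $d_i=\phi_i-\phi_{i-1}$. For $x\ge-2$ we have $f(x)\ge x+x^2/4$. Summing by parts over $t<i\le t+3h$,
$$
\begin{aligned}
\sum\phi_i^2(q_i-b)&\le\sum\phi_i^2\big(x_i-x_{i-1}-\tfrac14x_{i-1}^2\big)\\
&=\sum\big(x_{i-1}d_i^2-2x_{i-1}\phi_id_i-\tfrac14x_{i-1}^2\phi_i^2\big)\le8\sum d_i^2=\frac{16}h .
\end{aligned}
$$
The claim follows because $\sum\phi_i^2\le3h$. ∎

**Lemma 4.** Let $(P_t)$ be nested orthogonal projections of rank at most $K$, and suppose that $\|G_{JJ}\|\le\Lambda$. Then for every vector $v$,
$$\sum_{j\in J}\max_t(\tilde X_j^TP_tv)^2\le\Lambda(1+\log_2K)^2\|v\|^2 .$$

**Proof.** Choose at most $K$ orthonormal vectors so that each $P_t$ projects onto the span of an initial segment. Each initial segment is a disjoint union of dyadic blocks, with at most one block from each of at most $1+\log_2K$ levels. Let $Q$ range over the projections of these blocks. By Cauchy–Schwarz,
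$$\max_t(\tilde X_j^TP_tv)^2\le(1+\log_2K)\sum_Q(\tilde X_j^TQv)^2 .$$
Sum over $j\in J$, and use $\sum_Q\|Qv\|^2\le\|v\|^2$ within each level. ∎

## Appendix 2

**Proof of Theorem 1.** Take $\tau_\pm$ from Lemma 1 with $\Lambda=6$. Fix $C_2\ge16$ such that
$$C_2\sigma_0^2/4>(6+2/\tau_-)^2,$$
and put $d=\lceil C_2R\rceil$. The constants below do not depend on $c_0$, which is chosen last. For small $c_0$ we have $\ln p\ge1$, $R\ge s$ and $s+d\le p/2$.

*Construction.* Let
$$W=\{2,\dots,s\},\qquad J_1=\{s+1,\dots,s+d\},\qquad J_2=\{s+d+1,\dots,p\}.$$
Let $Z$ be any $n\times p$ matrix with orthogonal columns and $n/2\le\|Z_j\|^2\le2n$. Define
$$X_1=Z_1+d^{-1/2}\sum_{j\in J_1}Z_j,\qquad X_j=Z_j\quad(j\ge2),$$
$$\theta_1=\sqrt n/2,\qquad\theta_j=4\sqrt{R/s}\quad(j\in W),\qquad\theta_j=0\quad(j>s).$$
Variable 1 is a strong signal, and $W$ consists of weak signals. The variables in $J_1$ are irrelevant but slightly correlated with variable 1.

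The matrix $X$ is $Z$ times a fixed matrix whose squared singular values lie in $[(3-\sqrt5)/2,(3+\sqrt5)/2]$. So the eigenvalues of $G$ lie in $[1/6,6]$. Also $\|\beta_0\|^2\le1/4+16R/n\le1$.

For a random design, draw the rows of $Z$ independently and uniformly from the standard basis vectors multiplied by $\sqrt p$. The columns are orthogonal. By Chernoff's bound, the norm condition fails with probability at most $2pe^{-n/(8p)}$.

The variables $\xi_j$, $j\ge2$, are independent with variances at least $\sigma_0^2/2$, and $|J_2|\ge d\ge16\ln p$. Hence, with probability at least $1-5/p$, the conclusion of Lemma 1 and (8) hold, and
$$\|\xi_J\|^2\ge\sigma_0^2|J|/4\qquad(J=J_1,J_2).$$
We work on this event, and fix a prior and a $T$ satisfying the hypothesis of (i) or (ii).

*Step 1: the slab is wide and the spike is narrow.* At iteration $T$ we have $m_1\ge\sqrt n/2-\sqrt R\ge\sqrt n/4$ and $|g_1|\le|\xi_1|+6\sqrt R\le C\sqrt R$. By (4),
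$$1/(nv_1)\le\Delta_1\le C\sqrt{R/n}\le1. \tag{9}$$

Let $J$ be $J_1$ or $J_2$. By (4), $\xi_j=(Ge)_j+\Delta_je_j/\tau$ for $j\in J$. So at any iteration with $L_t\le R$,
$$\sigma_0^2|J|/4\le\big(6+\max_{j\in J}\Delta_j^{(t)}/\tau_-\big)^2R .$$
Taking $J=J_2$, $t=T$ and using $\Delta_j\le1+1/a$, we obtain
$$a\le C\sqrt{R/p}. \tag{10}$$
Thus $a$ is as small as we need, and every iteration is regular. In particular, $1/(8C_0a)\ge\max\{6,\ln(1/a)\}$.

If $x_j^{(t-1)}\ge\ln(1/a)$, then $\Delta_j^{(t)}\le2$. By the choice of $C_2$, it follows that
$$L_t\le R\quad\Longrightarrow\quad x_j^{(t-1)}<\ln(1/a)\ \text{ for some }j\in J_1. \tag{11}$$

*Step 2: $\delta\ge-C_1a$.* We have $v_0<a/n$, so (9) gives $v_1/v_0\ge1/a$. In case (i) we have $\lambda\le0$, and therefore
$$\delta\ge\tfrac12\ln(1/a)-1>0. \tag{12}$$

In case (ii), suppose that $\delta<-C_1a$. Since $f(x)\ge x$, Proposition 1 shows that every $x_j^{(t)}$ increases by at least a fixed positive amount per iteration until it exceeds $4$. By Proposition 2 it eventually stays at or above $1/(8C_0a)$. This contradicts (11).

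*Step 3: the weak signals.* For $j\in W$, the column $X_j$ is orthogonal to all the others. Hence $g_j=\Delta_j\tilde X_j^Ty/(\tau G_{jj}+\Delta_j)$, and at every iteration
$$|g_j|\le2\theta_j+|\xi_j|\le C\sqrt{R/s}.$$

Suppose that $x_j^{(T-1)}\le0$ for all $j\in W$. Then $|m_j^{(T)}|\le3a\tau_+|g_j^{(T)}|\le\theta_j/2$ on $W$. This gives $L_T\ge4(s-1)R/s\ge2R$, a contradiction. So $T\ge2$ and $x_j^{(T-1)}>0$ for some $j\in W$.

Apply Proposition 1 and Lemma 2 to this $j$, with $H=\infty$ and $q_t=(CaR/s-\delta)_+$. Since $\sum_{t=1}^{T-1}(t+2)\le T^2$, we get $T^2(CaR/s-\delta)_+\ge1$. Together with Step 2 and $R\ge s$, this yields
$$|\delta|\le CaR/s,\qquad T^2\ge cs/(aR). \tag{13}$$

*Step 4: the case $8C_0a(3+\delta_+)>1$.* Here $a\delta\ge1/(16C_0)$. By (10), $\delta\ge c\sqrt{p/R}$. By (13) and (10),
$$c\le a\delta\le Ca^2R/s\le CR^2/(sp).$$
So (1) holds.

*Step 5: the case $8C_0a(3+\delta_+)\le1$.* Consider the first iteration. We have $\tau=1$ and $1/(2a)\le\Delta_j\le1/a$, so $|m_1|\le2a|g_1|\le Ca\sqrt n\le\sqrt n/4$. For $j\in J_1$, (4) gives
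$$(G_{jj}+\Delta_j)m_j=\xi_j+G_{jj}d^{-1/2}(\theta_1-m_1)\ge\tfrac1{16}\sqrt{n/d}.$$
Here we used (8) and $d\ln p\le CR^2/s\le Cc_0^2n$. Hence $m_j\ge ca\sqrt{n/R}$, and (5) gives
$$x_j^{(1)}\ge-\tfrac32-\delta+can/R\qquad(j\in J_1).$$

Suppose that the right side is at least $3+2\delta_+$. By Proposition 2,
$$x_j^{(t)}\ge\min\{2^{t-1}(3+2\delta_+),\,1/(8C_0a)\}\qquad(j\in J_1,\ t\ge1).$$
This is at least $\ln(1/a)$ for all large $t$, which contradicts (11) in case (ii). In case (i), (12) shows that it is at least $\ln(1/a)$ for every $t\ge1$. This contradicts (11) at iteration $T\ge2$.

Therefore $a\le C(1+\delta_+)R/n$. With (13),
$$\delta_+\le C(1+\delta_+)R^2/(sn)\le Cc_0^2(1+\delta_+).$$
For small $c_0$ this gives $\delta_+\le1$, and hence $a\le CR/n$. Substituting in (13) proves the bounds on $|\delta|$ and $T$ in (2).

By (9), $v_0/v_1\le a/(nv_1)\le C(R/n)^{3/2}$. Thus
$$1-\rho\le e^{-\lambda}=\tfrac12e^{\delta+3/2}\sqrt{v_0/v_1}\le C(R/n)^{3/4}<\tfrac12 .$$
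In particular, the present case cannot occur under (i).

Finally, if $w_j^{(t-1)}\ge1/2$, then $u_j\ge2$. Since $a$ and $|\delta|$ are small, (7) gives
$$x_j^{(t)}\ge-\tfrac32-\delta+1/(1+2C_0a)>-\ln2 .$$
By induction, $w_j^{(t)}>1/2$ for all $j$ and all $t\ge1$. This completes (2). ∎

**Proof of Corollary 1.** Apply Theorem 1(i) with $R=c'\sqrt{sp}$ for part (i), and with $R=c'p/\bar\delta^2$ for part (ii). If $c'$ is small, one of the inequalities in (1) fails and $R\le c_0\min(p,\sqrt{sn})$. If the constant in the hypothesis of the corollary is small enough, then also $R\ge s\ln p$. Hence $L_t>R$. ∎

**Proof of Theorem 2.** With probability at least $1-4/p$, the conclusion of Lemma 1 and (8) hold, and $\|\xi\|^2\le2\Lambda\sigma_0^2p$. For $M\ge2$ we have $\delta\ge\ln(n/a)$. Since $v_1/v_0=e^{2\delta+3}/4$, it follows that $v_1=a(v_1/v_0-1)/n\ge1$.

We first reduce to fixed points by the usual ascent argument [6]. The map from $(w^{(t-1)},\tau^{(t-1)})$ to $(w^{(t)},\tau^{(t)})$ is continuous, and the iterates lie in the compact set $[0,1]^p\times[\tau_-,\tau_+]$. The ELBO, maximized over $q(\beta)$, is a continuous function of $(w,\tau)$. Each update is a unique maximizer, so this function increases strictly except at a fixed point. Every limit point is therefore a fixed point. Since $\mu^{(t)}$ is a continuous function of $(w^{(t-1)},\tau^{(t-1)})$, it suffices to bound $\|e\|$ at fixed points in this compact set.

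At such a point, $V_{jj}\le\Lambda/\tau_-\le a\delta$ and $\|m\|\le2\sqrt\Lambda\|y\|\le C\sqrt n$. Equations (4) and (5) give three implications.

- If $m_j^2\le a\delta$, then $x_j\le-3/2$ and $u_j\le2$, so $|m_j|\le Ca|g_j|$.
- If $m_j^2\le8a\delta$, then $\Delta_j\le2/a$ gives $g_j^2\le C\delta/a$.
- If $m_j^2>8a\delta$, then $x_j\ge\delta$ and $\Delta_j\le2/n$, so $g_j^2\le C/n$.

Hence $\|g_S\|^2\le Cs\delta/a$.

Let $J=\{j\notin S:m_j^2\le a\delta\}$, and let $I$ be its complement. The first implication gives
$$\|e_J\|\le Ca\|g\|\le Ca(\sqrt p+\|e\|).$$
For $j\in I\setminus S$ we have $e_jg_j\ge0$ and $e_j^2>M\ln n$. If $M$ is large, (8) then gives $|\xi_j|\le|e_j|/(2\Lambda)$. Consequently
$$\frac{\|e_I\|^2}{\Lambda}-\Lambda\|e_I\|\|e_J\|\le e_I^T(Ge)_I=e_I^T(\xi_I-g_I)\le\frac{\|e_I\|^2}{2\Lambda}+\|e_I\|\big(\|\xi_S\|+\|g_S\|\big).$$
Combining these bounds,
$$\|e\|\le Ca(\sqrt p+\|e\|)+C\sqrt{s\ln n}/a .$$
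Since $a\le c^{1/4}$ is small, we conclude that $\|e\|^2\le C(a^2p+a^{-2}s\ln n)\le C\sqrt{sp\ln n}$. ∎

## Appendix 3

**Proof of Theorem 3.** We work on the event that (8) holds and $n\sigma_0^2/2\le\|\varepsilon\|^2\le2n\sigma_0^2$. It has the stated probability, and on it $\|y\|\le C\sqrt n$. In Steps 1–5, $M$ is large and the constants $C$ do not depend on $M$. Put
$$\omega^2=\delta/a,\qquad H=\lceil2/\sqrt\delta\rceil,\qquad N=K\ln p .$$
We will use the following consequences of the hypotheses:
$$a\le\delta\le\tfrac14,\quad a\le\Lambda/\sqrt n,\quad H\ge2\ell,\quad 4\le\delta H^2\le9,\quad 1\le N\le n/M,\quad\omega^2\ge M\ln^2(2k)\ln p .$$

Define the set of variables that have entered by time $t$:
$$F_t=\{j:x_j^{(i)}>4\text{ for some }i\le t\},$$
with $F_t=\emptyset$ for $t\le0$. Let $\bar t$ be the first $t$ with $|F_t|>K$, and let $\bar t=\infty$ if there is none. For $t<\bar t$, let $P_t$ be the projection onto the columns in $F_t$, and put
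$$\psi_t=(I-P_t)\tilde X\theta,\qquad E_t=\|\psi_t\|^2,\qquad U_t=S\setminus F_t .$$
For $t\le t'<\bar t$, Assumption 3 and (8) give
$$\|\theta_{U_t}\|^2/\Lambda\le E_t\le\Lambda n,\qquad\|P_t\varepsilon\|^2\le CN,\qquad\|\psi_t-\psi_{t'}\|^2=E_t-E_{t'}. \tag{14}$$

*Step 1: every iteration $t\le\bar t$ is regular.* Put $\tau_+=\max(1,8/\sigma_0^2)$, and suppose inductively that $\tau^{(t-1)}\le\tau_+$. Write $F=F_{t-1}$ and $\zeta=\tilde X_{F^c}m_{F^c}$. For $j\notin F$ we have $\Delta_j\ge1/(111a)$, so $|m_j|\le Ca|g_j|$. Since $\|g\|\le\|G\|^{1/2}\|y\|$ and $a\sqrt n\|G\|\le1$,
$$\|m_{F^c}\|\le C\|G\|^{-1/2},\qquad\|\zeta\|\le C. \tag{15}$$

The vector $r+\zeta-\varepsilon$ lies in the span of the columns in $F\cup S$, and $|F\cup S|\le2K$. The projection of $\varepsilon$ onto this span has squared norm at most $CN$. Hence
$$\|r\|\ge\|\varepsilon\|-C\sqrt N-C\ge\sigma_0\sqrt n/2,$$
which gives $\tau^{(t)}\le\tau_+$.

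Next, $p/\Lambda\le\operatorname{tr}G\le n\|G\|$, so $ap\le\Lambda\sqrt n$. By (6), $\operatorname{tr}(GV)\le K/\tau+C\sqrt n$. As $K\le n/2$, we get $1/\tau^{(t)}\le C+1/(2\tau^{(t-1)})$. This gives a constant lower bound $\tau_-$.

*Step 2: the residual is close to a least squares residual.* Let $1\le t\le\bar t$. If $j\in F_{t-1-\ell}$, Proposition 2 gives
$$x_j^{(t-1)}\ge\min\{4\cdot2^\ell,\,1/(8C_0a)\}\ge\ln(n/a).$$
Here we used $n/a\le\max(n^2\ell^2,\Lambda n^{3/2}p)\le(np)^4$ and $a\le\Lambda/\sqrt n$. Thus $\Delta_j^{(t)}\le2/n$ on $F_{t-1-\ell}$.

Put $P=P_{t-1}$, $P'=P_{t-1-\ell}$ and $y'=y-\zeta$. Compare the minimizer $m$ with the vector that agrees with $m$ outside $F_{t-1}$, equals the least squares coefficients of $y'$ on $F_{t-1-\ell}$, and is zero elsewhere. The penalty of this vector on $F_{t-1}$ is at most $2\Lambda\|y'\|^2/n\le C$. Therefore
$$\|r\|^2\le\|(I-P')y'\|^2+C.$$
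Since $(I-P)r=(I-P)y'$, this says that $\|Pr\|^2\le\|(P-P')y'\|^2+C$. By (15), the vector $r-(I-P)y=Pr-(I-P)\zeta$ has norm at most $\|(P-P')y\|+C$. Splitting it into two parallel parts, we can write
$$r^{(t)}=\varepsilon+\psi_{t-1}-P_{t-1}\varepsilon+\pi_t+\pi_t',\qquad\|\pi_t\|\le\|(P_{t-1}-P_{t-1-\ell})y\|,\qquad\|\pi_t'\|\le C. \tag{16}$$
By (14), for $t-1\le t'<\bar t$,
$$\|r^{(t)}-\varepsilon-\psi_{t'}\|^2\le C(E_{t-1-\ell}-E_{t'}+N),\qquad\|r^{(t)}-\varepsilon\|^2\le C(E_{t-1-\ell}+N). \tag{17}$$

*Step 3: progress over a window.* We show that there is a constant $\vartheta<1$ such that
$$E_{t'}\le\vartheta E_t+\frac{\|\theta_{U_{t'}}\|_1}{h\sqrt a}+N\qquad\text{whenever }t\ge0,\quad\ell\le h\le H,\quad t'=t+3h<\bar t. \tag{18}$$

Let $U=U_{t'}$ and $j\in U$. Up to time $t'$ we have $x_j^{(i)}\le4$, and (5) gives $x_j^{(i)}\ge-2$. Apply Proposition 1 and Lemma 3, with $q_i=c_1a(g_j^{(i)})^2$ and $b=\delta+C_1a\le C/h^2$. By Cauchy–Schwarz, the average of $|g_j^{(i)}|$ over $t+h<i\le t+2h$ is at most $C/(h\sqrt a)$. Also $|\xi_j|\le C\omega\le C/(h\sqrt a)$.

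For each such $i$ we have $i-1-\ell\ge t$, and
$$E_{t'}=(\tilde X_U\theta_U)^T\psi_{t'}=\theta_U^T(g_U^{(i)}-\xi_U)-(\tilde X_U\theta_U)^T(r^{(i)}-\varepsilon-\psi_{t'}).$$
Average over $i$, and use (17) and $\|\tilde X_U\theta_U\|^2\le\Lambda^2E_{t'}$. This gives
$$E_{t'}\le\frac{C\|\theta_U\|_1}{h\sqrt a}+C\sqrt{E_{t'}(E_t-E_{t'}+N)} .$$
Hence, for a constant $C_3$,
$$E_{t'}\le C_3\big\{\|\theta_U\|_1/(h\sqrt a)+E_t-E_{t'}+N\big\}.$$
This implies (18) with $\vartheta=C_3/(1+C_3)$.

*Step 4: a weighted sum of the errors.* We show that
$$a\sum_{t=1}^{\min(H,\bar t)}t\,(E_{t-1-\ell}+N)\le C(k+N/\omega^2). \tag{19}$$

Fix $\kappa\in(0,1)$ with $\vartheta(1+6\kappa)^2<1$. Let $t_0=\lceil\ell/\kappa\rceil$ and $t_{i+1}=t_i+3\lceil\kappa t_i\rceil$. Then
$$\ell\le\lceil\kappa t_i\rceil\le t_i,\qquad 1+3\kappa\le t_{i+1}/t_i\le1+6\kappa .$$
Let $\mathcal I=\{i:t_i<\min(H,\bar t)\}$ and $Y=\sum_{i\in\mathcal I}t_i^2E_{t_i}$. Apply (18) between consecutive points $t_i,t_{i+1}$ with $i+1\in\mathcal I$, multiply by $t_{i+1}^2$, and sum. Since $t_0^2E_0\le C\ell^2n$, we obtain
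$$Y\le C\Big(\ell^2n+H^2N+a^{-1/2}\sum_{i\in\mathcal I}t_i\|\theta_{U_{t_i}}\|_1\Big).$$

For $j\in S$, let $T_j$ be the largest $t_i$ with $i\in\mathcal I$ and $j\in U_{t_i}$, or $0$ if there is none. By (14), $\sum_j\theta_j^2T_j^2\le\Lambda Y$. Since the $t_i$ grow geometrically,
$$\sum_{i\in\mathcal I}t_i\|\theta_{U_{t_i}}\|_1\le C\sum_{j\in S}|\theta_j|T_j\le C\sqrt{sY}.$$
It follows that
$$aY\le C(a\ell^2n+aH^2N+s)\le C(k+N/\omega^2).$$

In the sum $\sum_t tE_{t-1-\ell}$, the terms with $t-1-\ell<t_0$ contribute at most $C\ell^2n$. The terms with $t_i\le t-1-\ell<t_{i+1}$ occur only for $i\in\mathcal I$, and contribute at most $Ct_i^2E_{t_i}$. Also $\sum_{t\le H}tN\le H^2N$. This proves (19).

*Step 5: at most $K$ variables ever enter.* Suppose that $\bar t<\infty$, and choose $J\subset F_{\bar t}$ with $|J|=K+1$. Then $\|G_{JJ}\|\le\Lambda$.

We first remove an exceptional subset $J'$. If $\bar t\le H$, put $J'=\emptyset$. If $\bar t>H$, then (19), the monotonicity of $E_t$ and $aH^2\ge4/\omega^2$ give
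$$(E_{H-\ell}+N)/\omega^2\le C(k+N/\omega^2). \tag{20}$$
In this case, for $H<t\le\bar t$, put
$$z_t=\psi_{t-1}-P_{t-1}\varepsilon=\psi_H-P_{t-1}v,\qquad v=P_{\bar t-1}(\psi_H+\varepsilon).$$
Note that $\|v\|^2\le C(E_H+N)$. Let $J'$ be the set of $j\in J$ with $16C_1\max_t(\tilde X_j^Tz_t)^2>\omega^2$. By Lemma 4 and (20),
$$|J'|\le C\ln^2(2K)\,(k+N/\omega^2). \tag{21}$$

For $j\in J\setminus J'$ and $1\le t\le\bar t$, define
$$q_{jt}=\begin{cases}4C_1a\{\tilde X_j^T(r^{(t)}-\varepsilon)\}^2,&t\le H,\\[2pt] 4C_1a(\tilde X_j^T\pi_t)^2,&t>H.\end{cases}$$
For large $M$,
$$4C_1\{\xi_j^2+(\tilde X_j^T\pi_t')^2\}\le C\ln p\le\omega^2/4 .$$
Using $r^{(t)}=\varepsilon+(r^{(t)}-\varepsilon)$ when $t\le H$, and (16) when $t>H$, we get $C_1a(g_j^{(t)})^2\le\delta/2+q_{jt}$. Since $H^{-2}\le\delta/4$, Proposition 1 gives
$$x_j^{(t)}\le f(x_j^{(t-1)})-H^{-2}+q_{jt}\qquad\text{whenever }x_j^{(t-1)}\le0 .$$

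Each $j\in J\setminus J'$ has entered by time $\bar t$. By Lemma 2, $\sum_{t\le\bar t}\min(t+2,H)q_{jt}\ge1$. Summing over $j$ and using (17),
$$|J\setminus J'|\le Ca\sum_{t=1}^{\min(H,\bar t)}t(E_{t-1-\ell}+N)+CaH\sum_{H<t\le\bar t}\|(P_{t-1}-P_{t-1-\ell})y\|^2 .$$

The first term is bounded by (19). For the second, the increments $(P_i-P_{i-1})y$ are orthogonal and each is counted at most $\ell$ times. So the last sum, if non-empty, is at most
$$\ell\,\|(P_{\bar t-1}-P_{H-\ell})y\|^2\le C\ell(E_{H-\ell}+N).$$
Since $aH\ell\le aH^2\le9/\omega^2$, the second term is bounded by (20). Adding (21),
$$K+1\le C\ln^2(2K)\Big(k+\frac{K\ln p}{\omega^2}\Big)\le\frac{CK}{M}\cdot\frac{\ln^2(2K)}{\ln^2(2k)}\le\frac{C\ln^2M}{M}\,K .$$
This is false for a large enough constant $M$, which we now fix. Hence $\bar t=\infty$.

*Step 6: the estimation error.* Take $h=H$ in (18). By (14),
$$\frac{\|\theta_{U_{t'}}\|_1}{H\sqrt a}\le\omega\sqrt{s\Lambda E_{t'}}\le\frac{1-\vartheta}2E_{t'}+Cs\omega^2 .$$
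Therefore
$$E_{t+3H}\le\frac{2\vartheta}{1+\vartheta}E_t+C(s\omega^2+N).$$
Since $E_0\le\Lambda n$ and $\ell\le H$, this and (17) give
$$\|\tilde Xe^{(t)}\|^2=\|r^{(t)}-\varepsilon\|^2\le C(s\omega^2+N)\qquad\text{for all }t\ge CH\ln n .$$

Let $Q=F_{t-1}\cup S$, so that $|Q|\le2K$. Outside $Q$ we have $e_j=m_j$. By (15) and $\|G\|\ge1/\Lambda$, both $\|e_{Q^c}\|$ and $\|\tilde X_{Q^c}e_{Q^c}\|$ are at most $C$. Assumption 3 then gives $\|e_Q\|\le\sqrt\Lambda(\|\tilde Xe\|+C)$. Hence $L_t\le C(s\omega^2+N)$, which is (3). ∎

**Proof of Theorem 4.** For (ii), the assumed range of $R$ lies in the range of Theorem 1. For small $c$, it also excludes (1). So Theorem 1(ii) gives (2).

For (i), let $C_*\ge1$ be the constant in (3). Apply Theorem 3 with
$$k=\Big\lfloor\frac{R}{2C_*\ln^3n}\Big\rfloor,\qquad v_1=1,\qquad\delta=\frac{aR}{2C_*s}.$$
The condition $R\ge Cs\ln^3n$ gives $k\ge s$ and $\delta\ge Ma\ln^2(2k)\ln p$. The conditions $R\le c\sqrt n$ and $\|G\|\le6$ give $a=k/(n\ell^2)$, $\delta\le\ell^{-2}$ and $MK\ln p\le n$. The error bound in (3) is then at most $R$. It holds from a time of order
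$$\frac{\ln n}{\sqrt\delta}\le C\ell\ln n\,\sqrt{\frac{sn}{kR}}\le C\,\frac{\sqrt{sn}}{R}\ln^3n .$$
The failure probability is $2/p+2e^{-n/16}\le5/p$. ∎
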